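\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Strong laws for the generalized Hill process]{Strong consistency and almost sure rates for the generalized Hill process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60F15, 62G32. Secondary 60G70, 62G30}
\keywords{Extreme value index; generalized Hill process; strong consistency; laws of the iterated and single logarithm; spacings.}

\begin{abstract}
We follow the generalized Hill process
\[
T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right)
\]
along one infinite sample from a law in the Fr\'echet domain. Here $k=k(n)=o(n)$ is nondecreasing, and the weights $f\ge0$ need not be smooth or monotone. Put $w_j=f(j)/j$ and $a_n=\sum_{j\le k}w_j$. Under the von Mises condition and $a_{2n}=O(a_n)$, we prove that $T_n(f)/a_n$ is strongly consistent for the extreme value index if and only if
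\[
\sum_{j\le k}\frac1j\max_{j\le i\le k}w_i=o(a_n)\quad\text{and}\quad
\sum_n\frac1n\exp\Big(\frac{-\eps a_n}{\max_{j\le k}w_j}\Big)<\infty\ \text{ for all }\eps>0 .
\]
When the bias is negligible, we give almost sure upper and lower bounds on the error for all weights. We find the exact upper rate, with its constant, for three classes: weights of moderate variation, weights with $\sum w_j^2\log j<\infty$, and polynomially bounded weights with a thin support. For classes such as $\{j^\tau,\ 0\le\tau\le\tau_0\}$, $\tau_0<1/2$, with $k\to\infty$ and uniformly negligible bias, we obtain a functional law whose limit set is the image of a simplex.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Consider independent observations $X_1,X_2,\dots$ of a random variable $X>1$ whose distribution function $F$ lies in the Fr\'echet domain with index $\gamma>0$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics of the first $n$ of them. The generalized Hill process of Lo and Deme \cite{LD} is
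\begin{equation}
T_n(f)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),\qquad f:\{1,2,\dots\}\to[0,\infty).
\end{equation}
Throughout, $k=k(n)$ is nondecreasing, $1\le k<n$ and $k/n\to0$. We put $w_j=f(j)/j$, $\lambda_n=\log\log n$ and
\[
a_n=\sum_{j\le k}w_j,\qquad \sigma_n^2=\sum_{j\le k}w_j^2,\qquad M_n=\max_{j\le k}w_j,\qquad H_n=\sum_{j\le k}\frac1j\max_{j\le i\le k}w_i .
\]
We assume that $a_n>0$ for large $n$. Every margin $T_n(f)/a_n$ is a candidate estimator of $\gamma$. The choice $f(j)=j$ gives the estimator of Hill \cite{Hill}, and $f\equiv1$ essentially gives that of de Haan and Resnick \cite{HR}. Under bias conditions, the weak limit is Gaussian if $M_n/\sigma_n\to0$, and it is a series of centred exponential variables if $\sum w_j^2<\infty$; see \cite{LD,DLD}. We ask which of these estimators converge to $\gamma$ as the observations accumulate, and how large their errors become infinitely often.

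For Hill's weights the answers are classical. Mason \cite{Ma} proved strong consistency when $k$ is a power of $n$. Deheuvels, Haeusler and Mason \cite{DHM} showed that $k/\log\log n\to\infty$ is the right condition. Laws of the iterated logarithm are in Deheuvels and Mason \cite{DM88,DM91}, and Necir \cite{Ne} obtained one for the kernel estimators of Cs\"org\H{o}, Deheuvels and Mason \cite{CDM}. We know of no such results for general weights.

The difficulty is that the representation of the spacings by independent exponential variables holds for one $n$ at a time. Each large new observation shifts the spacings below it against their weights. Strong laws for weighted sums of one independent sequence therefore do not apply, and they can suggest the wrong answer. For instance, take Pareto data and $k=\lfloor\sqrt n\rfloor$, and average the normalized log-spacings of ranks $1,2,4,8,\dots$ This estimator is consistent and asymptotically normal. Yet its upper limit is almost surely about $2.68\,\gamma$ (Corollary \ref{cor:sets}).

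Our first result is that, if $a_{2n}=O(a_n)$, strong consistency is equivalent to the pair of conditions
\begin{equation}
H_n=o(a_n),\tag{S1}
\end{equation}
\begin{equation}
\sum_n n^{-1}\exp(-\eps a_n/M_n)<\infty\quad\text{for every }\eps>0.\tag{S2}
\end{equation}
This holds for arbitrary weights when $F$ satisfies the von Mises condition. It holds on the whole Fr\'echet domain when the total variation of $f1_{[1,k]}$ is $O(a_n)$. For Hill's weights, (S2) is the condition of \cite{DHM}, and (S1) only says that $k\to\infty$.

We then turn to rates, assuming that the bias is negligible. Let $I(x)=x-\log(1+x)$ for $x>-1$, and define
\begin{align*}
\Psi_n^{\pm}&=\max\Big\{\pm\sum_{j\le k}w_jx_j:\ \sum_{j\le k}I(x_j)\le\lambda_n\Big\},\qquad\qquad \Gamma_n=M_n\lambda_n+H_n,\\
\Theta_n&=\max\Big\{\sum_{j\le k}w_jx_j:\ \sum_{i\le j}I(x_i)\le\lambda_n+\log j\ \text{ for all }j\le k\Big\}.
\end{align*}
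The constraints in $\Theta_n$ reflect the fact that the $j$ largest observations change at most about $j\log n$ times up to time $n$. For every $f$, the almost sure upper rate of $\gamma^{-1}T_n(f)-a_n$ lies between $\Psi_n^+$ and $\Theta_n$. We determine it exactly in three cases.

Let $v_m$ be the total variation of the sequence $(w_j1\{2^m\le j<2^{m+1}\})_{j\ge0}$, and let $\mathcal V_n^2=\sum_{2^m\le k}2^mv_m^2$. The rate is $\Psi_n^+$ for weights of moderate variation, meaning that
\begin{equation}
\log(\mathcal V_n/\sigma_n)=o(\lambda_n).\tag{W1}
\end{equation}
It is $\Gamma_n$ under the following slight strengthening of the non-Gaussian condition of \cite{LD}:
\begin{equation}
\sum_{j\ge1}w_j^2\log j<\infty.\tag{W2}
\end{equation}
It is $\Theta_n$ for weights with a thin support, meaning that
\begin{equation}
\#\{i\le j: f(i)>0\}=j^{o(1)}\quad\text{and}\quad a_n=O(n^c)\text{ for some }c.\tag{W3}
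\end{equation}
Outside these three classes we prove only bounds. The Gumbel and Weibull domains are not treated.

Some of the tools come from other subjects. Nested entropy constraints and truncated second moments are familiar from the generalized random energy model \cite{De,CCP}. Single logarithms are known to occur for delayed sums \cite{Lai}. The entropy argument of Lemma \ref{lem:BC} is borrowed from conditional limit theorems \cite{Cs}, and the appendix uses the usual martingale of a counting process \cite{SW}.

Section \ref{sec2} reduces the problem to exponential samples. Section \ref{sec3} contains the laws for one weight function, and Section \ref{sec4} contains two uniform laws. Explicit cases are worked out in Section \ref{sec5}. The lemmas used in the proofs are established in Section \ref{sec6} and in the appendix.

\section{Some basics and notation}\label{sec2}

\noindent By Karamata's representation \cite{HF},
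\begin{equation}\label{kara}
\log F^{-1}(1-u)=c+p(u)-\gamma\log u+\int_u^1b(t)t^{-1}dt,
\end{equation}
where $p(u)\to0$ and $b(u)\to0$ as $u\to0$. We say that $F$ satisfies the \emph{von Mises condition} if $p$ can be taken to vanish near $0$. This is so when $F$ has a density with $xF'(x)/(1-F(x))\to1/\gamma$.

We may suppose that $X_i=F^{-1}(1-e^{-Y_i})$, where the $Y_i$ are independent standard exponential variables. Put $Y_{0,n}=0$ and
\[
E_{j,n}=j(Y_{n-j+1,n}-Y_{n-j,n}),\qquad 1\le j\le n.
\]
Ranks are always counted from the top, and $R_n$ is the rank of $Y_n$ among $Y_1,\dots,Y_n$. We use the following standard facts.
\begin{itemize}
\item For fixed $n$, the $E_{j,n}$ are independent standard exponential variables, independent of the ranks of $Y_1,\dots,Y_n$.
\item The $R_n$ are independent, and $R_n$ is uniform on $\{1,\dots,n\}$.
\item If $R_n>j+1$, then $E_{j,n}=E_{j,n-1}$.
\end{itemize}
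For a real sequence $u$ supported in $[1,n]$, let
\[
W_n(u)=\sum_ju_j(E_{j,n}-1).
\]
We write $w^h=w1_{[1,h]}$, $W_n=W_n(w^{k(n)})$ and
\[
D_n=D_n(f)=\gamma^{-1}T_n(f)-a_n .
\]

Let $g_{1,n}$ and $g_{2,n}$ be the suprema of $|p|$ and $|b|$ over $(0,8(k+\lambda_n)/n]$. Both tend to zero. Chernoff's bound for the binomial law gives
\[
\PP\big(e^{-Y_{N-j,N}}>4(j+\lambda_N)/N\big)\le e^{-j-2\lambda_N}.
\]
Sum over $j$ and over $N=2^r$, and use the fact that $Y_{n-j,n}$ increases with $n$. It follows that almost surely (a.s.) $e^{-Y_{n-k,n}}\le8(k+\lambda_n)/n$ for large $n$. Then (\ref{kara}) and summation by parts give, for all $f$ simultaneously,
\begin{equation}\label{red}
\gamma|D_n-W_n|\le g_{1,n}\Delta_n+g_{2,n}(a_n+W_n),
\end{equation}
where $\Delta_n=f(1)+\sum_{j<k}|f(j+1)-f(j)|+f(k)$. For the rates we assume the bias condition
\begin{equation}
g_{1,n}\Delta_n+g_{2,n}a_n=o(\sigma_n).\tag{C}
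\end{equation}
It is of the same kind as the conditions used for weak limits in \cite{LD}, and it holds for all $f$ and $k$ if the tail is exactly Pareto. It implies
\begin{equation}\label{red2}
D_n=(1+o(1))W_n+o(\sigma_n)\quad\text{a.s.}
\end{equation}

For a finitely supported real sequence $u$ and $\lambda\ge0$, put
\begin{align*}
\Psi(u,\lambda)&=\max\Big\{\sum u_jx_j:\ \sum I(x_j)\le\lambda\Big\},\\
\Theta(u,\lambda)&=\max\Big\{\sum u_jx_j:\ \sum_{i\le j}I(x_i)\le\lambda+\log j\text{ for all }j\Big\}.
\end{align*}
For $u\ge0$, put $\bar u_j=\max_{i\ge j}u_i$ and $\Gamma(u,\lambda)=\lambda\bar u_1+\sum_j\bar u_j/j$. Since $I$ is convex and $I(0)=0$, multiplying the right-hand sides of all the constraints by $c\ge1$ multiplies either maximum by at most $c$. We refer to this as \emph{scaling}.

The convex conjugate of $I$ is $\kappa(\theta)=\log\EE e^{\theta(Y_1-1)}$, which equals $-\theta-\log(1-\theta)$ for $\theta<1$. Let $u\ne0$ and $\lambda>0$. The maximum defining $\Psi$ is attained at $x_j=\theta u_j/(1-\theta u_j)$, where $\theta>0$ is fixed by $\sum I(x_j)=\lambda$. Hence
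\begin{equation}\label{dual}
\Psi(u,\lambda)=\min_{\theta>0}\theta^{-1}\Big\{\lambda+\sum_j\kappa(\theta u_j)\Big\},
\end{equation}
and Chernoff's bound takes the form
\begin{equation}\label{cher}
\PP(W_n(u)>\Psi(u,\lambda))\le e^{-\lambda}.
\end{equation}
The letter $C$ denotes constants which may change from line to line.

\section{Pointwise strong laws of $T_n(f)$}\label{sec3}

\begin{theorem}\label{th1}
Let $a_{2n}=O(a_n)$. Suppose that $F$ satisfies the von Mises condition, or that $\Delta_n=O(a_n)$. Then $T_n(f)/a_n\to\gamma$ a.s. if and only if {\rm(S1)} and {\rm(S2)} hold.
\end{theorem}

\begin{proof}
In both cases (\ref{red}) gives
\begin{equation}\label{red3}
T_n(f)/a_n=(\gamma+o(1))(1+W_n/a_n)+o(1)\quad\text{a.s.}
\end{equation}
So we must decide when $W_n/a_n\to0$ a.s. Let $a_{2n}\le Aa_n$ for large $n$, and put $z_r=a_{2^r}/M_{2^r}$. For $2^r\le n\le2^{r+1}$ we have $z_{r+1}/A\le a_n/M_n\le Az_r$. Thus (S2) means that $\sum_re^{-\eps z_r}<\infty$ for every $\eps>0$.

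\emph{Sufficiency.} Fix $\eta>0$. Apply Lemma \ref{lem:up} to $w$ and to $-w$, with $\eps=1$, $N=2^r$ and $\lambda=\eta z_{r+1}$. The exceptional probabilities are summable in $r$. For $N\le n<2N$, condition (S1) gives
\[
\Gamma(w^{k(n)},\lambda)=M_n\lambda+H_n\le(A\eta+o(1))a_n .
\]
By Lemma \ref{lem:det}(a,b), $\limsup|W_n|/a_n\le8(A\eta+\sqrt{2A\eta})$ a.s. Let $\eta\to0$.

\emph{Necessity of} (S1). Suppose that $W_n/a_n\to0$ a.s. The variable $W_n/a_n$ has a density bounded by $a_n/M_n$. Hence $M_n=o(a_n)$, and $\sigma_n^2\le M_na_n=o(a_n^2)$.

Assume that $H_N\ge ca_N$ for some $c>0$ and infinitely many $N$. Take $\eps=1/8$ and a large fixed $\lambda$. Apply Lemma \ref{lem:second} with $N'=N$ and with $x$ equal to one half of the vector given by Lemma \ref{lem:det}(c) for $u=w^{k(N)}$. With a probability bounded away from zero, some $n\in[N,2N)$ satisfies
\[
W_n\ge H_N/2-C\sigma_n\ge(c/(2A)-o(1))a_n.
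\]
This contradicts the almost sure convergence.

\emph{Necessity of} (S2). We know that $z_r\to\infty$. Assume that $\sum e^{-\eps z_r}=\infty$, and let $A_r=\{W_{2^r}\ge\eps a_{2^r}/4\}$. For large $r$, this event occurs if a spacing of largest weight exceeds $\eps z_r/2$ and the other terms sum to at least $-2\sigma_{2^r}$. Therefore $\PP(A_r)\ge\frac34e^{-\eps z_r/2}$.

Go through the indices in order of increasing $z_r$. Keep $r$ unless an index already kept lies within distance $z_r$ of it. Two kept indices $r\ne r'$ then satisfy $|r-r'|>\max(z_r,z_{r'})$. Moreover, for every $r$ there is a kept $r'$ with $z_r\ge\max(z_{r'},|r-r'|)$. Hence
\[
\infty=\sum_re^{-\eps z_r}\le\sum_{r'\text{ kept}}e^{-\eps z_{r'}/2}\sum_re^{-\eps|r-r'|/2},
\]
so $\sum\PP(A_r)$ diverges along the kept indices. Since $2^{-z_r}z_r\to0$, Lemma \ref{lem:BC} applies along these indices. Thus $A_r$ occurs infinitely often a.s., a contradiction.
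\end{proof}

\noindent The next bounds require no regularity of the weights.

\begin{theorem}\label{th2}
Assume {\rm(C)}. Then, almost surely and for each sign,
\[
\limsup_{n\to\infty}\frac{|D_n|}{\Theta_n}\le1\le\limsup_{n\to\infty}\frac{\pm D_n}{\Psi_n^{\pm}},
\]
and $\Theta_n\le\Gamma_n+\sqrt{2a_n\Gamma_n}$ for large $n$. If also $a_n=O(n^c)$ for some $c$, then
\[
\limsup_{n\to\infty}\frac{D_n}{\max(\Psi_n^+,\Gamma_n)}\ge1\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:det}(a), all the normalizations are eventually at least $\sigma_n/2$. So (\ref{red2}) allows us to replace $D_n$ by $W_n$. The bound on $\Theta_n$ is Lemma \ref{lem:det}(b).

For the upper bound, apply Lemma \ref{lem:up} to $\pm w$ with $N=2^r$ and $\lambda=(1+\eps)\lambda_N$. The exceptional probabilities are summable. By scaling and Lemma \ref{lem:det}(a), $|W_n|\le(1+\eps)^4\Theta_n$ eventually, a.s.

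For the first lower bound, note that $\lambda_{m!}\sim\log m$. By Lemma \ref{lem:one}, the event $\{\pm W_{m!}\ge(1-5\eps)\Psi^\pm_{m!}\}$ has probability at least $1/m$ for large $m$. By Lemma \ref{lem:BC} it occurs infinitely often a.s.

For the last bound, put $r_n=\max(\Psi_n^+,\Gamma_n)$. This sequence is nondecreasing and polynomially bounded, and $\sigma_n=o(r_n)$. The sum over $m\le t$ of $\log(r_{2\cdot m!}/r_{m!})$ is $O(t\log t)$. So the set $\mathcal M$ of those $m$ for which this logarithm is at most $\log^2m$ has density one, and $\sum_{m\in\mathcal M}1/m=\infty$.

For large $m\in\mathcal M$, cut $[m!,2\cdot m!)$ into $\lceil\log^3m\rceil$ equal intervals. On one of them, say $[N,N+N')$, we have $r_n\le e^{1/\log m}r_N$. Also $N'/N\ge1/(3\log^3m)$. Let
\[
A_m=\{W_n\ge(1-6\eps)r_n\text{ for some }n\in[N,N+N')\}.
\]
Then $\PP(A_m)\ge1/m$ for large $m\in\mathcal M$. If $r_N=\Psi_N^+$, this follows from Lemma \ref{lem:one}. If $r_N=\Gamma_N$, it follows from Lemma \ref{lem:second}, with $\lambda=\lambda_N$ and with $x$ equal to $1-4\eps$ times the vector of Lemma \ref{lem:det}(c). The event $A_m$ depends on $Y_1,\dots,Y_{2N}$ and is symmetric in $Y_1,\dots,Y_N$. Lemma \ref{lem:BC}, applied along $\mathcal M$, completes the proof.
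\end{proof}

\noindent Each of the three normalizations is exact on a class of weights.

\begin{theorem}\label{th3}
Assume {\rm(C)}. The following hold almost surely.
\begin{enumerate}
\item Under {\rm(W1)}, $\limsup D_n/\Psi_n^+=1$ and $\liminf D_n/\Psi_n^-=-1$.
\item Under {\rm(W2)}, $\limsup D_n/\Gamma_n=1$.
\item Under {\rm(W3)}, $\limsup D_n/\Theta_n=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We again work with $W_n$.

(1) By Theorem \ref{th2}, it is enough to bound $\pm W_n$ from above. We use the cells defined in the appendix. Fix $\eps\in(0,1)$ and a $0$-cell. Let $\lambda$ be the value of $\lambda_n$ at its first point, and choose $l$ with $2^l\le e^{\eps\lambda}<2^{l+1}$.

Call $n$ \emph{marked} if it begins an $l$-cell or if $R_n\le2^l$. The expected number of marked integers in the $0$-cell is at most $3\cdot2^l$, and the event that $n$ is marked is independent of $W_n$. By (\ref{cher}) and scaling, outside an event of probability at most $6e^{-(1+\eps)\lambda}$,
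\begin{equation}\label{marked}
\pm W_n\le(1+2\eps)\Psi_n^\pm\quad\text{for all marked $n$ in the $0$-cell}.
\end{equation}
Next apply Lemma \ref{lem:osc} with $q=16/\eps$, and Markov's inequality. Outside an event of probability at most $Ce^{-2\lambda}$, the oscillation of $W_n^{\ge l}$ on each $l$-cell is at most $2\cdot2^{-l/8}\mathcal V_n$. By (W1), this bound is $o(\sigma_n)$.

Given $n$, let $n'\le n$ be the last marked integer. It lies in the same $l$-cell as $n$, and the terms of rank below $2^l$ are the same in $W_n$ and $W_{n'}$. Hence $|W_n-W_{n'}|=o(\sigma_n)$. Since $\Psi^\pm_{n'}\le\Psi^\pm_n$, (\ref{marked}) gives $\pm W_n\le(1+2\eps+o(1))\Psi_n^\pm$.

At most $2\log_2n+2$ of the $0$-cells meet $[1,n]$. So the $i$-th one has $\lambda\ge\log i-C$, and the exceptional probabilities are summable. This proves (1).

(2) Here $a_n\le\sqrt k\,\sigma_n=O(\sqrt n)$, so Theorem \ref{th2} gives the lower bound. By Lemma \ref{lem:det}(b), $\Theta_n\le\Gamma_n+3\eta\lambda_n+C/\eta$ for every $\eta>0$ and large $n$. Since $\lambda_n=O(\Gamma_n)$, we get $\Theta_n\le(1+o(1))\Gamma_n$. Theorem \ref{th2} now gives the upper bound.

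(3) The upper bound is in Theorem \ref{th2}. For the lower bound, repeat the last part of its proof with $r_n=\Theta_n$. A maximizer for $\Theta_N$ can be chosen nonnegative and supported where $w^{k(N)}>0$. By (W3), its multiple by $1-4\eps$ satisfies the hypotheses of Lemma \ref{lem:second} for large $N$.
\end{proof}

\section{Uniform strong laws of $T_n(f)$}\label{sec4}

\noindent We first allow the number of order statistics to depend on the data.

\begin{corollary}
Let $F$ satisfy the von Mises condition. Let $\mathcal I_n\subset\{1,\dots,k(n)\}$ be nonrandom sets such that $\Gamma(w^h,\lambda_n)/\sum_{j\le h}w_j\to0$ uniformly in $h\in\mathcal I_n$. Then a.s. the estimators $T_n(f)/a_n$, computed with $h$ in place of $k$, converge to $\gamma$ uniformly in $h\in\mathcal I_n$.
\end{corollary}

\begin{proof}
Apply the second inequality of Lemma \ref{lem:up} to $\pm w$ with $N=2^r$ and $\lambda=2\lambda_N$. Then use Lemma \ref{lem:det}(a,b) and (\ref{red}), which remains valid with $h\le k$ in place of $k$ and the same $g_{1,n},g_{2,n}$.
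\end{proof}

\noindent We next let $f$ range over a class in the non-Gaussian regime. A simplex then plays the part of Strassen's ball.

\begin{theorem}\label{th4}
Let $k\to\infty$, and let $\mathcal F$ be a class of weight functions such that
\[
\sum_{m\ge0}\sqrt{(m+1)2^m}\,\sup_{f\in\mathcal F}v_m<\infty,\qquad
\sup_{f\in\mathcal F}(g_{1,n}\Delta_n+g_{2,n}a_n)=o(\lambda_n).
\]
Then a.s. the sequence $D_n(\cdot)/\lambda_n$ is relatively compact in $\ell^\infty(\mathcal F)$, and its set of limit points is
\[
\mathcal K=\Big\{f\mapsto\sum_{j\ge1}x_jf(j)/j:\ x_j\ge0,\ \sum_jx_j\le1\Big\}.
\]
\end{theorem}

\begin{proof}
Put $S_{j,n}=W_n(1_{[1,j]})$. For $N=2^r$ and $L_j=\lambda_N+\log j$, consider the inequalities
\[
|S_{j,n}|\le\sqrt{6jL_j}+3L_j,\qquad j<N\le n<2N.
\]
For each $j$, they need to be checked only at $n=N$ and at the times when $R_n\le j+1$. By (\ref{cher}) and Lemma \ref{lem:det}(a), they fail with probability at most $\sum_j2(j+2)e^{-3L_j}=O(r^{-3})$. So a.s. they hold for all large $r$.

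By summation by parts, the ranks in $[2^m,2^{m+1})$ then contribute at most $Cv_m\sqrt{(m+1)2^m}$ to $|W_n|/\lambda_n$. Thus the ranks above a large fixed $J$ are negligible, uniformly in $f$ and in large $n$. They are also negligible in $\mathcal K$, which is compact, because $\sup_fw_j\to0$.

By (\ref{red}), it remains to show that $(E_{j,n}/\lambda_n)_{j\le J}$ is bounded and has limit set $\{x\ge0:\sum x_j\le1\}$. The upper bound in Theorem \ref{th2}, for $w=1_{[1,J]}$, gives $\limsup S_{J,n}/\lambda_n\le1$. Conversely, let $x\ge0$ with $\sum x_j<1$, and let $n=m!$. The event that $0\le E_{j,n}-x_j\lambda_n\le1$ for all $j\le J$ has probability at least $1/m$ for large $m$. By Lemma \ref{lem:BC} it occurs infinitely often a.s. Apply this to a countable dense set of such $x$.
\end{proof}

\section{Special classes}\label{sec5}

\noindent Suppose that $f$ is positive and nondecreasing, with $f(2j)\le Cf(j)$. Then $v_m\le Cf(2^m)2^{-m}$, so $\mathcal V_n=O(\sigma_n)$ and (W1) holds. This covers the powers $f(j)=j^\tau$, $\tau\ge0$. The class $\{j^\tau,\ 0\le\tau\le\tau_0\}$ with $\tau_0<1/2$ also satisfies the first hypothesis of Theorem \ref{th4}, since $v_m\le2\cdot2^{m(\tau_0-1)}$ there.

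\begin{corollary}\label{cor:pow}
Let $f(j)=j^\tau$ with $\tau\ge0$.
\begin{enumerate}
\item Let $k(2n)=O(k(n))$ and let $F$ be any law in the Fr\'echet domain. For $\tau>0$, the estimator $T_n(f)/a_n$ is strongly consistent if and only if $k^{\min(\tau,1)}/\lambda_n\to\infty$. For $\tau=0$, the condition is $(\log k)/\lambda_n\to\infty$.
\item Assume {\rm(C)} and $\tau<1$. Then $\limsup D_n/r_n=1$ a.s., where
\[
r_n=\begin{cases}\lambda_n+\sigma_n^2/2&\text{if }\sigma_n^2\le2\lambda_n,\\ \sigma_n\sqrt{2\lambda_n}&\text{if }\sigma_n^2>2\lambda_n.\end{cases}
\]
For $\tau\ge1$ and $k/\lambda_n\to\infty$, the same holds with $r_n=\sigma_n\sqrt{2\lambda_n}$.
\item Assume {\rm(C)}, $0<\tau<1/2$ and $k/\lambda_n\to\infty$. With $\nu=\tau/(1-\tau)$, a.s.
\[
\limsup_{n\to\infty}\frac{D_n}{\log\log n}=1,\qquad
\liminf_{n\to\infty}\frac{D_n}{(\log\log n)^\tau}=-\frac1\tau\Big(\frac{\pi\nu}{\sin\pi\nu}\Big)^{1-\tau}.
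\]
\end{enumerate}
\end{corollary}

\noindent At the critical value $\tau=1/2$, the weak limit is Gaussian whenever $k\to\infty$. The almost sure law, by contrast, changes form near $k=(\log n)^2$.

\begin{proof}
(1) We have $\Delta_n=2k^\tau=O(a_n)$ and $a_{2n}=O(a_n)$, and (S1) holds exactly when $k\to\infty$. The ratio $a_n/M_n$ is of the order of $k^{\min(\tau,1)}$, or of $\log(ek)$ if $\tau=0$. For a nondecreasing sequence $z_r$, the series $\sum e^{-\eps z_r}$ converges for all $\eps>0$ if and only if $z_r/\log r\to\infty$. Apply Theorem \ref{th1}.

(2) Let $\tau<1$. Then $w_1=1$ and $w_j\downarrow0$, so the minimum in (\ref{dual}) is over $\theta<1$. We always have $\sum\kappa(\theta w_j)\ge\theta^2\sigma_n^2/2$. For $\theta\le1-\eta$ we have $\sum\kappa(\theta w_j)\le(1+\eta)\theta^2\sigma_n^2/2+C_\eta$. Therefore
\[
\Psi_n^+\sim\min_{0<\theta\le1}(\lambda_n/\theta+\theta\sigma_n^2/2)=r_n .
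\]
For $\tau\ge1$, use Lemma \ref{lem:det}(a) and $M_n=O(\sigma_n/\sqrt k)$. Theorem \ref{th3}(1) gives both claims.

(3) The first limit follows from (2). For the second, put $\theta=t\lambda_n^{1-\tau}$ in (\ref{dual}) with $u=-w^k$. Riemann sums of a monotone integrable function give
\[
\frac1{\lambda_n}\sum_{j\le k}\kappa(-\theta j^{\tau-1})\to\int_0^\infty\kappa(-ts^{\tau-1})\,ds
=t^{1+\nu}\int_0^\infty\frac{y^{-\nu}}{1+y}\,dy=\frac{\pi t^{1+\nu}}{\sin\pi\nu}.
\]
The functions being minimized are convex in $1/t$, so their minima converge. Thus $\Psi_n^-/\lambda_n^\tau$ tends to $\min_t(1/t+\pi t^\nu/\sin\pi\nu)=\tau^{-1}(\pi\nu/\sin\pi\nu)^{1-\tau}$.
\end{proof}

\noindent Now let $f(j)=j1_{\mathcal S}(j)$ for a set $\mathcal S$ of ranks. Then $T_n(f)/a_n$ is Hill's estimator computed from the selected spacings only, and $a_n=\sigma_n^2$ is their number. Under (C) it is asymptotically normal as soon as $a_n\to\infty$.

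\begin{corollary}\label{cor:sets}
\begin{enumerate}
\item Let $\mathcal S=\{1,2,4,8,\dots\}$, let $F$ satisfy the von Mises condition, and let $(\log k)/\lambda_n\to\infty$. Then $\limsup T_n(f)/a_n=(1+x_0)\gamma$ a.s., where $x_0\approx1.68$ is the positive root of $I(x)=\log2$.
\item Let $\mathcal S=\{\lfloor\exp(i^{1/3})\rfloor,\ i\ge1\}$. Assume {\rm(C)} and $\lambda_n=o(\log^3k)$. Then
\[
\limsup_{n\to\infty}\frac{D_n}{\sigma_n\sqrt{2\log(k\log n)}}=1\quad\text{a.s.}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both weights satisfy (W3), so $\limsup W_n/\Theta_n=1$ a.s.

(1) The last constraint in $\Theta_n$ and Jensen's inequality give $I(\Theta_n/a_n)\le(\lambda_n+\log k)/a_n\to\log2$. The vector equal to $x_0$ on $\mathcal S\setminus\{1\}$ and to zero elsewhere satisfies all the constraints. So $\Theta_n/a_n\to x_0$, and (\ref{red3}) applies.

(2) Put $L=\lambda_n+\log k$, so that $L=o(a_n)$. Lemma \ref{lem:det}(a) gives $\Theta_n\le\sigma_n\sqrt{2L}+L$. We have $\#(\mathcal S\cap[1,j])=\log^3j+O(1)$. Hence the vector equal to $\sqrt{2L/a_n}$ on $\mathcal S\cap[1,k]$ satisfies all the constraints up to a factor $1+o(1)$. By scaling, $\Theta_n\sim\sigma_n\sqrt{2L}$.
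\end{proof}

\noindent Take $k=\lfloor(\log n)^c\rfloor$ in the second example. Then $\log(\mathcal V_n/\sigma_n)\le(c/2+o(1))\lambda_n$, while $\limsup D_n/\Psi_n^+=\sqrt{1+c}$. So $o(\lambda_n)$ in (W1) cannot be replaced by any fixed positive multiple of $\lambda_n$.

\section{Technical lemmas}\label{sec6}

\begin{lemma}\label{lem:det}
Let $u\ge0$ be nonzero and supported in $[1,k]$. Let $\lambda\ge1$ and $\Gamma=\Gamma(u,\lambda)$.
\begin{enumerate}
\item[(a)] $\|u\|_2/2\le\Psi(-u,\lambda)\le\Psi(u,\lambda)$ and $\Theta(-u,\lambda)\le\Theta(u,\lambda)$. Also
\[
\sqrt{2\lambda}\,\|u\|_2\le\Psi(u,\lambda)\le\sqrt{2\lambda}\,\|u\|_2+\lambda\bar u_1.
\]
\item[(b)] $\Theta(u,\lambda)\le\Gamma+\sqrt{2\|u\|_1\Gamma}$. For every $\eta>0$,
\[
\Theta(u,\lambda)\le\Gamma+\eta(\lambda+\log\log(ek))+\frac1{2\eta}\sum_ju_j^2\log(ej).
\]
\item[(c)] There is $x\ge0$, supported in $[1,k]$ and satisfying the constraints of $\Theta(u,\lambda)$, such that $\sum u_jx_j\ge\Gamma-\frac32\bar u_1$ and $x$ has at most $1+\log_2j$ nonzero terms in each $[1,j]$.
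\end{enumerate}
\end{lemma}

\begin{proof}
We have $\kappa(\theta)\le\theta^2/(2(1-\theta))$ on $[0,1)$. Young's inequality therefore gives
\begin{equation}\label{young}
yx\le(z+t)I(x)+y^2/(2t)\qquad(0\le y\le z,\ t>0,\ x>-1).
\end{equation}

(a) The comparisons between $-u$ and $u$ follow from $I(|x|)\le I(x)$. For the lower bounds take $x=-u/(2\|u\|_2)$ and $x=\sqrt{2\lambda}\,u/\|u\|_2$, using $I(x)\le x^2$ on $[-1/2,0]$ and $I(x)\le x^2/2$ on $[0,\infty)$. For the upper bound use (\ref{young}) with $z=\bar u_1$ and optimize in $t$.

(b) Let $(\mu_j)$ be nonnegative and nonincreasing. Under the constraints of $\Theta$, summation by parts gives
\[
\sum_{j\le k}\mu_jI(x_j)\le\mu_1\lambda+\sum_{j=2}^k\mu_j\log\frac j{j-1}.
\]
The right side is at most $\Gamma$ for $\mu_j=\bar u_j$. It is at most $\lambda+\log\log(ek)$ for $\mu_j=1/\log(ej)$. Now use (\ref{young}) with $z=\bar u_j$ at each $j$ where $u_j>0$. The choice $t=s\bar u_j$ gives $\Theta\le(1+s)\Gamma+\|u\|_1/(2s)$, and we optimize in $s$. The choice $t=\eta/\log(ej)$ gives the second bound.

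(c) For each $m\ge0$ with $2^m\le k$, choose $i_m\in[2^m,k]$ with $u_{i_m}=\bar u_{2^m}$. Build $x$ by putting mass $\lambda$ at $i_0$ and adding mass $\log2$ at each $i_m$, $m\ge1$. Since $i_m\le j$ implies $2^m\le j$, we get the bound on the support, and $\sum_{i\le j}I(x_i)\le\sum_{i\le j}x_i\le\lambda+\log j$. Finally, $\sum_{j\ge3}\bar u_j/j\le(\log2)\sum_{m\ge1}\bar u_{2^m}$.
\end{proof}

\begin{lemma}\label{lem:up}
Let $0<\eps\le1$, $\lambda\ge1$ and $N\ge2$, and let $w$ be any real sequence. With probability at least $1-C_\eps e^{-\lambda}$, for all $n\in[N,2N)$ and all $h<N$,
\[
W_n(w^{k(n)})\le(1+\eps)^3\Theta(w^{k(n)},\lambda),\qquad W_n(w^h)\le2(1+\eps)^3\Theta(w^h,\lambda).
\]
\end{lemma}

\begin{proof}
Put $t_m=(1+\eps)^m\lambda$ and $J_m=e^{t_m-\lambda}$. For $m\ge1$, let $u^{m,n}$ be the restriction of $w^{k(n)}$ to $[J_{m-1},J_m)$. Let $\xi_{m,n}$ be the least $t\ge0$ with $W_n(u^{m,n})\le\Psi(u^{m,n},t)$. For fixed $n$ these variables are independent, and $\PP(\xi_{m,n}>t)\le e^{-t}$ by (\ref{cher}). Their exponential moments of order $1/(1+\eps)$ give
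\begin{equation}\label{xi}
\PP\big(\xi_{1,n}+\dots+\xi_{m,n}>(1+\eps)^2t_m\big)\le(1+1/\eps)^me^{-(1+\eps)t_m}.
\end{equation}

Fix $m$, and consider the first $n\in[N,2N)$ at which the event in (\ref{xi}) occurs. At that time $n=N$, or $\min(k(n),\lfloor J_m\rfloor)$ has just increased, or $R_n\le J_m+1$. The first two cases concern at most $J_m$ nonrandom times. The third has probability at most $2J_m/n$ and is independent of the event. So the probability that the event occurs for some $m$ and $n$ is at most
\[
\sum_m3J_m(1+1/\eps)^me^{-(1+\eps)t_m}=3e^{-\lambda}\sum_m(1+1/\eps)^me^{-\eps t_m}\le C_\eps e^{-\lambda}.
\]

If it never occurs, join the maximizers for the $\Psi(u^{m,n},\xi_{m,n})$ into one vector $x$. Then $W_n(w^{k(n)})\le\sum_{j\le k}w_jx_j$. For $J_{m-1}\le j<J_m$,
\[
\sum_{i\le j}I(x_i)\le(1+\eps)^2t_m\le(1+\eps)^3(\lambda+\log j).
\]
Scaling gives the first inequality. For the second, take a further union over the at most $J_m$ values of $\min(h,\lfloor J_m\rfloor)$, and double the threshold in (\ref{xi}).
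\end{proof}

\noindent The next two lemmas share a change of measure. Fix $0<\eps\le1/8$, and choose $B\ge1$ such that $x\le(1+\eps)I(x)$ for $x>B$. Let $(L_j)$ be nondecreasing with $L_1=\lambda$. Let $x$ be supported in $[1,n]$ and satisfy
\begin{equation}\label{budget}
\sum_{i\le j}I(x_i)\le(1-4\eps)L_j\quad\text{for all }j.
\end{equation}
With $E_j'$ independent standard exponential variables, put
\[
\widetilde E_j=x_j+E_j'\ \text{ if }x_j>B,\qquad \widetilde E_j=(1+x_j)E_j'\ \text{ if }x_j\le B.
\]
Let $\ell_j$ be the density of the law of $\widetilde E_j$ with respect to the standard exponential law. Put $Z_n=\prod_j\ell_j(E_{j,n})$ and $d\QQ_n=Z_n\,d\PP$.

The variable $\log\ell_j(\widetilde E_j)$ equals $x_j$ in the first case and $I(x_j)+x_j(E'_j-1)$ in the second. Moreover $x^2\le2(1+B)I(x)$ on $(-1,B]$. Under $\QQ_n$, the sum $\sum_{i\le j}\log\ell_i(E_{i,n})$ thus has mean at most $(1-3\eps)L_j$ and variance at most $C_\eps L_j$. Apply Kolmogorov's inequality on each range $2^m\lambda\le L_j<2^{m+1}\lambda$. It shows that
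\begin{equation}\label{G1}
\prod_{i\le j}\ell_i(E_{i,n})\le e^{(1-2\eps)L_j}\quad\text{for all }j
\end{equation}
with $\QQ_n$-probability at least $1-C_\eps/\lambda$. Given $u$, let $s^2$ be the $\QQ_n$-variance of $W_n(u)$, so that $s\le(1+B)\|u\|_2$. Let $G_n$ be the event that (\ref{G1}) holds and
\[
W_n(u)\ge\sum_ju_jx_j-2s .
\]
By Chebyshev's inequality, $\QQ_n(G_n)\ge1/2$ once $\lambda$ is large in terms of $\eps$.

\begin{lemma}\label{lem:one}
Let $0<\eps\le1/8$ and let $\lambda$ be large in terms of $\eps$. For every $u$ of constant sign supported in $[1,n]$,
\[
\PP\big(W_n(u)\ge(1-5\eps)\Psi(u,\lambda)\big)\ge\tfrac12e^{-(1-2\eps)\lambda}.
\]
\end{lemma}

\begin{proof}
Assume $u\ne0$. Take $L_j\equiv\lambda$ and $\lambda'=(1-4\eps)\lambda$. Let $x$ be the maximizer for $\Psi'=\Psi(u,\lambda')$. By scaling, $\Psi'\ge(1-4\eps)\Psi(u,\lambda)$. By (\ref{G1}), $\PP(G_n)\ge\frac12e^{-(1-2\eps)\lambda}$. It remains to check that $s\le C_\eps\Psi'/\sqrt\lambda$.

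For $u\ge0$, this follows from Lemma \ref{lem:det}(a). For $u\le0$, we have $1+x_j=(1+\theta|u_j|)^{-1}$, so
\[
\Psi'=\sum_j\frac{\theta u_j^2}{1+\theta|u_j|}\ge\theta s^2 .
\]
Also $\theta\Psi'\ge\lambda'$ by (\ref{dual}). Hence $\Psi'^2\ge\lambda's^2$.
\end{proof}

\noindent The following lemma shows that the extra allowance $\log j$ is really available to a vector with thin support.

\begin{lemma}\label{lem:second}
Let $0<\eps\le1/8$, let $\lambda$ be large in terms of $\eps$, and put $L_j=\lambda+\log j$. Let $x\ge0$ satisfy {\rm(\ref{budget})}. Suppose that its support $\mathcal S$ lies in $[1,k(N)]$ and that $\#(\mathcal S\cap[1,j])\le e^{\eps L_j/2}$ for all $j$. Then, for any weights and any integer $1\le N'\le N$,
\[
\PP\Big(W_n\ge\sum_jw_jx_j-C_\eps\sigma_n\text{ for some }n\in[N,N+N')\Big)\ge\frac{N'}{C_\eps N}\,e^{-(1-\eps/2)\lambda}.
\]
\end{lemma}

\begin{proof}
Define $G_n$ with $u=w^{k(n)}$, and let $Z=\sum Z_n1_{G_n}$, summed over $n\in[N,N+N')$. Then $\EE Z\ge N'/2$. Since $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2$, it is enough to prove
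\begin{equation}\label{goal}
\EE Z^2\le C_\eps NN'e^{(1-\eps/2)\lambda}.
\end{equation}

\emph{Step 1: two sample sizes.} Let $n\le n'\le2n$, and call $Y_1,\dots,Y_n$ the old points. Let $K(i)$ be the number of old points among the $i$ largest of $Y_1,\dots,Y_{n'}$. For $j<n$,
\[
E_{j,n}/j=\sum_{i:\,K(i)=j}E_{i,n'}/i .
\]
Let $i^*$ be the largest $i\in\mathcal S$ with $K(i)\in\mathcal S$, or $0$ if there is none. Put $L_0=\lambda$.

Condition on the ranks of $Y_1,\dots,Y_{n'}$. Then $Z_n$ is a function of those $E_{i,n'}$ with $K(i)\in\mathcal S$. It is therefore independent of $\prod_{i>i^*}\ell_i(E_{i,n'})$, which has mean one. On $G_{n'}$, the remaining factors of $Z_{n'}$ are bounded by (\ref{G1}). Hence
\begin{align}
\EE[Z_nZ_{n'}1_{G_{n'}}]&\le\EE\big[Z_ne^{(1-2\eps)L_{i^*}}\big]\notag\\
&\le\lambda^2e^{(1-2\eps)\lambda}+\sum_{i\in\mathcal S,\ i>\lambda^2}e^{(1-2\eps)L_i}\,\QQ_n(K(i)\in\mathcal S).\label{pair}
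\end{align}

\emph{Step 2: the time spent in coincidences.} We claim that, for $i\in\mathcal S$ with $i>\lambda^2$,
\begin{equation}\label{occ}
\sum_{n'=n}^{2n}\QQ_n(K(i)\in\mathcal S)\le Cn\,e^{\eps L_i/2}L_i/i .
\end{equation}
Under $\QQ_n$, the new points are still independent standard exponential variables, independent of the old ones. Since $x\ge0$, the old order statistics can be coupled to be larger under $\QQ_n$ than under $\PP$. Under $\PP$, $K(i)$ is hypergeometric with mean at least $i/2$. Hoeffding's inequality \cite{Ho} gives $\QQ_n(K(i)\le i/4)\le e^{-i/8}$.

Now fix $j\in\mathcal S$ with $i/4<j\le i$. Put $\alpha=e^{-Y_{n-j+1,n}}$ and $\beta=e^{-Y_{n-j,n}}$. We have $K(i)=j$ exactly when the $j$-th old point has rank at most $i$ at time $n'$ and the $(j+1)$-th does not. Given the old points, the expected numbers of times $n'\ge n$ at which these two points have rank at most $i$ are $(i-j+1)/\alpha$ and $(i-j)/\beta$. So the expected number of $n'\ge n$ with $K(i)=j$ is
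\begin{equation}\label{wait}
\alpha^{-1}\{1+(i-j)(1-\alpha/\beta)\}\le\alpha^{-1}(1+3E_{j,n}).
\end{equation}

We bound the $\QQ_n$-expectation of the right side. By (\ref{budget}), $x_l\le2I(x_l)+2\le3L_l$. Put $y_l=(1+x_l)/l$. Since $j>\lambda^2/4$, we have $y_l\le1/4$ for $l\ge j$, and $\sum_{l\ge j}y_l^2\le C$. By Lemma \ref{lem:det}(a), $\sum_{t\le l<2t}x_l\le\sqrt{2tL_{2t}}+L_{2t}$. Summing over $t=j,2j,4j,\dots$ gives $\sum_{l\ge j}x_l/l\le C$. As $\alpha^{-1}=\exp(\sum_{l=j}^nE_{l,n}/l)$, we obtain
\[
\EE_{\QQ_n}\alpha^{-2}\le\prod_{l=j}^n(1-2y_l)^{-1}\le\exp\Big(\sum_{l=j}^n(2y_l+4y_l^2)\Big)\le C(n/j)^2 .
\]
Also $\EE_{\QQ_n}(1+3E_{j,n})^2\le CL_j^2$. By the Cauchy--Schwarz inequality, (\ref{wait}) has expectation at most $CnL_i/i$. There are at most $e^{\eps L_i/2}$ choices of $j$, and (\ref{occ}) follows.

\emph{Step 3: summation.} Insert (\ref{occ}) into (\ref{pair}) and use $e^{L_i}/i=e^\lambda$:
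\[
\sum_{n'=n}^{2n}\EE[Z_nZ_{n'}1_{G_{n'}}]\le Cn\Big\{\lambda^2e^{(1-2\eps)\lambda}+e^\lambda\sum_{i\in\mathcal S}L_ie^{-3\eps L_i/2}\Big\}.
\]
Split the last sum into dyadic ranges and use the bound on $\mathcal S$. It is at most $C\sum_mL_{2^m}e^{-\eps L_{2^m}}\le C_\eps\lambda e^{-\eps\lambda}$. Summing over $n$ proves (\ref{goal}).
\end{proof}

\begin{lemma}\label{lem:BC}
Let $A_m\in\sigma(Y_1,\dots,Y_{2n_m})$ be invariant under permutations of $Y_1,\dots,Y_{n_m}$. Suppose that
\[
\sum_m\PP(A_m)=\infty\qquad\text{and}\qquad\frac{n_{m-1}}{n_m}\big(1-\log\PP(A_m)\big)\to0 .
\]
Then $A_m$ occurs infinitely often a.s.
\end{lemma}

\begin{proof}
The law $\PP(\cdot\mid A_m)$ has relative entropy $-\log\PP(A_m)$ with respect to $\PP$. The first $n_m$ coordinates contain $\lfloor n_m/(2n_{m-1})\rfloor$ disjoint groups of size $2n_{m-1}$, all with the same conditional law. Relative entropy with respect to a product measure is superadditive. So the relative entropy of the first group tends to zero.

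By Pinsker's inequality, $P_m=\PP(A_m\mid Y_1,\dots,Y_{2n_{m-1}})$ satisfies $P_m/\PP(A_m)\to1$ in $L^1$. Suppose that $\Omega_t=\{\sum_mP_m\le t\}$ has positive probability for some $t$. Then $\EE[P_m1_{\Omega_t}]\sim\PP(A_m)\PP(\Omega_t)$, which is not summable. This contradicts $\sum_m\EE[P_m1_{\Omega_t}]\le t$. Thus $\sum P_m=\infty$ a.s., and L\'evy's conditional Borel--Cantelli lemma \cite{Ka} gives the result.
\end{proof}

\section{Appendix}

\noindent We prove the oscillation bound used under (W1).

For $l\ge0$, say that two integers are $l$-equivalent if their binary expansions have the same length and the same first $l+1$ digits (all the digits, if there are fewer). An \emph{$l$-cell} is a maximal set of integers $n$ that are $l$-equivalent and whose values $k(n)$ are $l$-equivalent. Because $k$ is nondecreasing, cells are intervals, and each $0$-cell contains at most $2^{l+1}$ of the $l$-cells. Let $[n]_l$ be the first point of the $l$-cell of $n$.

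On a $0$-cell, $m^*=\lfloor\log_2k\rfloor$ and $\mathcal V=\mathcal V_n$ are constant. Let $W_n^m$ be the part of $W_n$ that comes from the ranks in $[2^m,2^{m+1})$, and let $W_n^{\ge l}=\sum_{m\ge l}W_n^m$.

\begin{lemma}\label{lem:osc}
For every $q\ge4$, every $l\ge0$ and every $0$-cell,
\[
\Big\|\max_n\big|W_n^{\ge l}-W_{[n]_l}^{\ge l}\big|\Big\|_q\le C_q2^{-l/4}\mathcal V,
\]
where the maximum is over the $0$-cell.
\end{lemma}

\begin{proof}
\emph{Step 1: increments with fixed weights.} The processes $\mathsf M_i(y)=\min(Y_i,y)-1\{Y_i\le y\}$ are martingales in $y$ for their joint filtration. The process $\mathsf N_n(y)=\#\{i\le n:Y_i\ge y\}$ is predictable. With $u_0=0$,
\[
W_n(u)=\sum_{i\le n}\int_0^\infty u_{\mathsf N_n(y)}\,d\mathsf M_i(y).
\]
So for $n<n'$, the difference $W_{n'}(u)-W_n(u)$ is the terminal value of a martingale of finite variation. An old point that moves from rank $j$ to rank $j'$ produces a jump of size $|u_{j'}-u_j|$. A new point of rank $j'$ produces a jump of size $|u_{j'}|$.

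Let $u=\sum u^m$, where $u^m$ is the restriction of $w^{k(n)}$ to $[2^m,2^{m+1})$ and $m$ runs over some set. Each $u^m$ has total variation at most $v_m$. Let $h_m$ be the number of new points of rank at most $2^{m+1}$. For $d<2^{m+1}$, at most $h_m$ old points move from a rank $\le d$ to a rank $>d$. Hence $\sum|u^m_{j'}-u^m_j|\le v_mh_m$, where the sum is over the old points, and each term is at most $v_m$. The squared jumps of the new points contribute at most $v_m^2h_m$ for $u^m$.

Each jump involves at most two values of $m$. So the quadratic variation is at most $4\sum v_m^2h_m$, and the Burkholder--Davis--Gundy inequality \cite{Ka} gives
\begin{equation}\label{bdg}
\|W_{n'}(u)-W_n(u)\|_q^2\le C_q\sum_mv_m^2\|h_m\|_{q/2}.
\end{equation}
The variable $h_m$ is hypergeometric with mean $\mu\le2^{m+1}(n'-n)/n'$. Comparison with the binomial law \cite{Ho} gives $\EE h_m^{q/2}\le C_q(\mu+\mu^{q/2})$.

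\emph{Step 2: chaining.} We have
\[
W_n^{\ge l}-W^{\ge l}_{[n]_l}=\sum_{d=l+1}^{m^*}\big(W^{\ge d}_{[n]_d}-W^{\ge d}_{[n]_{d-1}}\big)+\sum_{m=l}^{m^*}\big(W_n^m-W^m_{[n]_m}\big).
\]

In the $d$-th term of the first sum, the two times differ by a fraction at most $2^{1-d}$. Thus $\|h_m\|_{q/2}\le C_q2^{m-d}$ for $m\ge d$. By (\ref{bdg}), the change of time with the weights held fixed has $L^q$ norm at most $C_q2^{-d/2}\mathcal V$. The change of $k$ adds at most $2^{m^*-d+1}$ independent centred terms with weights at most $v_{m^*}$, and their sum obeys the same bound. There are at most $2^{d+1}$ pairs of times. So the maximum over $n$ of this term has norm at most $C_q2^{d/q-d/2}\mathcal V$.

In the $m$-th term of the second sum, the weights are constant on each $m$-cell. There $W_n^m$ changes only when $R_n\le2^{m+1}$. The number of such times in one $m$-cell is a sum of independent Bernoulli variables with total mean at most $2$. Its maximum over the $m$-cells therefore has $L^{2q}$ norm at most $C_q2^{m/(2q)}$.

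By (\ref{bdg}), a single step inside an $m$-cell satisfies $\EE|W_n^m-W_{n-1}^m|^{2q}\le C_qv_m^{2q}2^m/n$. Summing over the $0$-cell, the largest such step has $L^{2q}$ norm at most $C_qv_m2^{m/(2q)}$. By the Cauchy--Schwarz inequality, the maximum over $n$ of the $m$-th term has $L^q$ norm at most $C_qv_m2^{m/q}\le C_q2^{m/q-m/2}\mathcal V$.

Since $q\ge4$, summing these bounds over $d$ and $m$ proves the lemma.
\end{proof}

\end{document}
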